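# The Limits of Contrast in Probabilistic Contrastive PCA with Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive dimension reduction looks for variation that is stronger in a foreground dataset than in a background dataset. Probabilistic contrastive PCA (PCPCA) does this by maximizing a ratio of likelihoods, which remains defined when entries are missing. We study how much of its complete-data theory survives when Gaussian data are masked completely at random, with the same exchangeable mask law in both groups. Given the two covariance spectra, we find the exact threshold on the contrast $\gamma\in[0,1)$ below which the estimator exists in large samples for every choice of eigenvectors.

Suppose further that entries are observed independently with probability $p\in(0,1)$ and that $d$ components are fitted. The threshold is then at least $p^d$ times its complete-data value, and this factor cannot be improved. In sufficiently high dimension, the estimator can exist and yet be asymptotically orthogonal to the complete-data components, however large their eigengap. Finally, for $d=1$ and any fixed rational $p,\gamma\in(0,1)$, deciding whether the objective is bounded is NP-hard under randomized reductions. The same argument shows that rank-one least squares, to inverse-polynomial accuracy, remains hard when the mask is i.i.d. and independent of the matrix.

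## 1 Introduction

Principal component analysis (PCA) summarizes one dataset by its directions of largest variance. A case-control study has two datasets, and the directions of interest are those that distinguish them. Contrastive PCA finds such directions by subtracting a multiple $\gamma$ of the background covariance from the foreground covariance (Abid et al., 2018). Li, Jones and Engelhardt (2020), hereafter LJE, built a probabilistic counterpart, PCPCA, on the model of Tipping and Bishop (1999). They solved it in closed form for complete data and gave spectral conditions on $\gamma$ under which the solution is well defined. They then extended the objective to incomplete data, where they optimize it by gradient methods. This ability is listed among the method's advantages in the review of Hawke et al. (2025).

The extension, however, comes without an existence condition or a consistency theorem. The objective rewards a poor fit to the background, so it can be unbounded. The usual justification for ignoring randomly missing entries also assumes a correctly specified model. PCPCA gives both groups the same law, so it is misspecified whenever there is something to contrast.

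Work on ordinary PCA does not settle these questions. Lounici (2014) and Zhu et al. (2022) analyze estimators built on reweighted covariances, and Ipsen and Hansen (2019) study probabilistic PCA in a spiked model. Gillis and Glineur (2011) prove that rank-one approximation with missing entries is NP-hard, and Hardt et al. (2014) prove hardness of matrix completion. Both reductions encode the hard instance in the pattern of missing entries, so neither applies to random masks.

This paper makes three contributions, all for Gaussian data with independent, identically distributed masks. First, for exchangeable masks, we determine the exact range of $\gamma$ that the two spectra can guarantee. For Bernoulli masks, the formula interpolates between positive definiteness of the contrastive covariance and positivity of the complete-data noise variance, two conditions that appear separately in LJE. Second, for Bernoulli masks, we show that staying inside the range of existence does not ensure consistency. Third, for Bernoulli masks and one component, we show that no polynomial-time test can locate the exact range of each instance unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

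Section 2 reviews PCPCA. Sections 3, 4 and 5 present the three results in turn, and Section 6 lists what remains open. All proofs are collected in the Appendix.

## 2 Background

### 2.1 PCPCA with complete data

Let $x_1,\dots,x_n\sim N(0,C_X)$ and $y_1,\dots,y_m\sim N(0,C_Y)$ be independent vectors in $\mathbb R^D$. Write $\mu_1\ge\dots\ge\mu_D>0$ and $\rho_1\ge\dots\ge\rho_D>0$ for the eigenvalues of $C_X$ and $C_Y$. PCPCA fits a covariance $A=WW^\top+\sigma^2I$, with $W\in\mathbb R^{D\times d}$, $1\le d<D$ and $\sigma^2>0$. It maximizes the foreground likelihood divided by the background likelihood raised to the power $\gamma n/m$.

Our $\gamma$ is thus the sample-size-adjusted parameter, called $\gamma'$ in LJE's experiments. As they do, we require $\gamma\in[0,1)$. Put

$$C=\frac{C_X-\gamma C_Y}{1-\gamma},$$

with eigenvalues $\lambda_1\ge\dots\ge\lambda_D$, which may be negative.

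At the population level, LJE's Theorem 3 reads as follows. If $\sum_{i>d}\lambda_i>0$, the fitted $\sigma^2$ is the mean of $\lambda_{d+1},\dots,\lambda_D$. If also $\lambda_d>\lambda_{d+1}$, then $W$ spans the leading $d$-dimensional eigenspace of $C$. Their Remark 1 gives the sufficient condition

$$\gamma<\frac{\sum_{i>d}\mu_i}{(D-d)\rho_1}, \tag{1}$$

and their Lemma 1 shows that $C$ is positive definite when $\gamma<\mu_D/\rho_1$.

### 2.2 PCPCA with missing data

Each observation is now seen only on a random set of coordinates $S\subseteq[D]=\{1,\dots,D\}$, its *mask*. Masks are i.i.d. across both groups and independent of the data. We assume that their law is exchangeable, meaning invariant under permutations of $[D]$, and that $P(|S|>d)>0$.

Let $p=P(i\in S)$ be the probability of *observing* an entry. Masks are called *Bernoulli* if the entries are observed independently. Exchangeability also allows the observation rate to vary from sample to sample.

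Let $\ell(x,S)=\log\det A_{SS}+x_S^\top A_{SS}^{-1}x_S$, with $\ell(x,\emptyset)=0$. Maximizing the objective in Section 7.1 of LJE is equivalent to minimizing

$$\widehat R=\frac1{1-\gamma}\Big\{\frac1n\sum_{i=1}^n\ell(x_i,S_i)-\frac\gamma m\sum_{j=1}^m\ell(y_j,T_j)\Big\},$$

where $S_i$ and $T_j$ are the masks.

Let $I_S$ be the diagonal indicator matrix of $S$. Put $V=W/\sigma$, with rows $v_i^\top$, and define

$$H_S=I_SV(I_d+V^\top I_SV)^{-1}V^\top I_S .$$

Then $0\preceq H_S\preceq I_S$ and $\operatorname{tr}H_S\le d$. By the Woodbury identity, the population risk $R=\mathbb E\widehat R$ is

$$R=pD\log\sigma^2+L(V)+\frac{G(V)}{\sigma^2}, \tag{2}$$

where

$$L(V)=\mathbb E\log\det(I_d+V^\top I_SV),\qquad G(V)=\mathbb E\operatorname{tr}\{(I_S-H_S)C\}.$$

## 3 The range of $\gamma$

### 3.1 The margin

If $G(V)<0$ for some $V$, then $R\to-\infty$ as $\sigma^2\to0$. This suggests the following quantity.

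**Definition 1.** The *margin* of a symmetric matrix $C$ is $\Gamma(C)=\inf_VG(V)$.

The sign of the margin decides existence, already at polynomial sample sizes.

**Lemma 1.** *Suppose $\Gamma=\Gamma(C)\neq0$, and let $\tau=\operatorname{tr}C_X+\operatorname{tr}C_Y$. There is an absolute constant $K$ such that, with probability at least*

$$1-\frac{K}{1-\gamma}\Big(\frac1p+\frac{\tau}{|\Gamma|}\Big)\sqrt{\frac{dD\log(2d)}{\min(n,m)}},$$

*$\widehat R$ attains its minimum if $\Gamma>0$ and is unbounded below if $\Gamma<0$.*

*If $\Gamma>0$, the minimizers of $R$ form a nonempty compact set. The minimizers of $\widehat R$ approach this set in probability as $n,m\to\infty$.*

See Appendix 7.1 for the proof.

### 3.2 A sharp bound on the margin

With complete data, the margin depends only on the spectrum of $C$. Masks break rotation invariance, so we look for the worst eigenvectors. The following inequality identifies them.

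**Lemma 2.** *Let $P$ be an orthogonal projection of rank $k$, and let $m_1\ge\dots\ge m_D$ be the eigenvalues of $I_SPI_S$. Then*

$$\mathbb E(m_1+\dots+m_d)\le\mathbb E\min\{|S\cap[k]|,d\}.$$

The right side is the value for a coordinate projection. Bounds on averaged eigenvalues of principal submatrices go back to Thompson (1966), and Sendov and Yuan (2026) extend them to sums of eigenvalues. Lemma 2 belongs to that family, and we claim no priority for the inequality itself. The direct proof in Appendix 7.2 borrows the representation of determinantal counts as sums of independent Bernoulli variables (Hough et al., 2006).

Define the weights

$$w_i=P\big(|S\cap[i-1]|\ge d\ \big|\ i\in S\big),\qquad i=1,\dots,D.$$

They vanish for $i\le d$, and $w_D>0$. For Bernoulli masks, $w_i=P\{\mathrm{Bin}(i-1,p)\ge d\}$. Write $\lambda^\pm=\max(\pm\lambda,0)$.

**Theorem 1.** *For exchangeable masks and every symmetric $C$,*

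$$\Gamma(C)\ \ge\ p\sum_{i=1}^D\big(w_i\lambda_i^+-\lambda_i^-\big).$$

*Equality holds whenever $C$ is diagonal.*

The proof is in Appendix 7.3. The extremal loadings have rows of rapidly decreasing size. In every sample, they fit exactly the first $d$ observed coordinates that have positive contrastive variance, whichever those happen to be. They ignore the coordinates of negative contrastive variance. Positive eigenvalues are therefore discounted, while negative eigenvalues count in full.

### 3.3 The tuning parameter $\gamma$

Let $\tilde\rho_i=\rho_{D+1-i}$ be the background eigenvalues in increasing order, and define

$$\gamma^*=\min_{0\le k\le D}\ \frac{\sum_{i\le k}w_i\mu_i+\sum_{i>k}\mu_i}{\sum_{i\le k}w_i\tilde\rho_i+\sum_{i>k}\tilde\rho_i}. \tag{3}$$

**Theorem 2.** *Fix an exchangeable mask law, the spectra $\mu$ and $\rho$, and $\gamma\in[0,1)$. The margin is positive for every pair $(C_X,C_Y)$ with these spectra if and only if $\gamma<\gamma^*$. If $\gamma>\gamma^*$, the margin is negative for $C_X=\operatorname{diag}(\mu)$ and $C_Y=\operatorname{diag}(\tilde\rho)$.*

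Appendix 7.4 gives the proof. By Lemma 1, no condition on the spectra can guarantee existence at any $\gamma>\gamma^*$.

**Corollary 1.** *For Bernoulli masks, $\gamma^*=\gamma^*(p)$ is nondecreasing in $p$, and*

$$\lim_{p\to0}\gamma^*(p)=\frac{\mu_D}{\rho_1},\qquad \gamma^*(1)=\frac{\sum_{i>d}\mu_i}{\sum_{i\le D-d}\rho_i},\qquad \gamma^*(p)\ge p^d\,\gamma^*(1).$$

*The factor $p^d$ is the best possible. Specifically, let $D\ge d+2$, $0<\varepsilon<1$ and $C_Y=I$. Let $C_X$ be diagonal, with $d+1$ entries equal to $D-d$ and the others equal to $\varepsilon$. Then (1) holds for every $\gamma<1$, but the margin is negative whenever*

$$p^d\,\frac{D-d}{D-d-1}+\varepsilon<\gamma<1 .$$

The proof is in Appendix 7.5.

**Remark 1.** The limit $p\to0$ recovers the bound in LJE's Lemma 1, and $p=1$ gives the sharp form of (1). In between, $w_i$ rises from near $0$ to near $1$ around $i=d/p$. A model with $d$ components can thus absorb about $d/p$ foreground eigenvalues. LJE's simulations use $d=2$ and remove up to 70% of the entries. At those settings, the example in Corollary 1 reduces the range from $[0,1)$ to about $[0,0.09)$ for large $D$ and small $\varepsilon$.

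## 4 Inconsistency inside the range

A positive margin guarantees that an estimate exists. It does not guarantee that the estimate resembles the complete-data solution.

**Theorem 3.** *Consider Bernoulli masks with $p\in(0,1)$. Let $\gamma\in(0,1)$, $\theta>1$, and*

$$D>d\Big(\frac{2\theta}{1-p}+1+\frac1p\Big).$$

*There are positive definite $C_X,C_Y$ with the following properties.*

1. *The leading eigenvalues of $C$ are $\lambda_1=\dots=\lambda_d=\theta$ and $\lambda_{d+1}=1$.*
2. *The margin is positive, both for complete data and at rate $p$.*
3. *With complete data, every minimizer of $R$ spans the leading eigenspace $\mathcal U$. At rate $p$, every minimizer has $W\ne0$ and all its columns orthogonal to $\mathcal U$.*

Appendix 7.6 contains the construction. It places each leading eigenvector on the same two coordinates as an eigenvector with a large negative eigenvalue. When one of the two coordinates is missing, the negative variance enters the fit. By Lemma 1, the estimator inherits the orthogonality in the limit. For large $D$, slightly more than $2d\theta$ missing entries per sample on average are enough, which is a vanishing fraction of the data.

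## 5 Hardness of the exact range

Theorem 2 takes the worst case over eigenvectors. With complete data, a single eigendecomposition gives the exact answer for the instance at hand. One could hope for a similar test with missing data.

**Theorem 4.** *Fix rational $p,\gamma\in(0,1)$, and consider Bernoulli masks with $d=1$ and $C_Y=I$. Restrict attention to rational $C_X$ of condition number at most $3$ for which (1) holds and $\lambda_1\ge\frac43\lambda_2$.*

1. *Given $C_X$, it is NP-hard to distinguish $\Gamma(C)\ge D^{-8}$ from $\Gamma(C)\le-D^{-8}$.*
2. *Suppose that a randomized polynomial-time algorithm receives $n=m=D^{18}$ masked observations, rounded to $D$ binary places. Suppose that, for every such $C_X$, it decides with probability at least $3/4$ whether $\widehat R$ is bounded below. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The probability includes the data and the masks. The proof occupies Appendices 7.7 and 7.8. Its main step shows that, for a matrix with zero diagonal, random masking favors loadings whose entries have equal magnitude. Optimizing then amounts to finding a sign vector in an eigenspace. Delorme and Poljak (1993) showed that a closely related question about the max-cut eigenvalue bound is NP-complete. We include a self-contained reduction with the gap that we need.

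The same step removes the designed mask from the hardness theorem of Gillis and Glineur (2011), at the price of a randomized reduction.

**Corollary 2.** *Fix a rational $p\in(0,1)$. Let a matrix have $D^{18}$ i.i.d. rows from $N(0,\Sigma)$, rounded as above, and observe its entries independently with probability $p$. Consider the infimum, over matrices of rank at most one, of the squared error on the observed entries. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm approximates it within a factor $1+D^{-9}$, with probability at least $3/4$, for all $\Sigma$ of condition number at most $5$.*

See Appendix 7.9 for the proof. We have not optimized the exponents.

## 6 Discussion

We have identified the largest range of contrasts that the covariance spectra can guarantee for PCPCA under a common exchangeable mask. For Bernoulli masks, the closed-form solution and its eigenvalue test both fail to carry over: the target can change completely, and existence is NP-hard to decide. These are limits of the likelihood-ratio objective rather than of the data. For fixed $D$, Bernoulli masks and $\lambda_d>\lambda_{d+1}$, one can estimate both covariances by inverse-probability weighting (Lounici, 2014) and recover the leading eigenspace of $C$ consistently.

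Three questions remain. First, the two groups may have different mask laws. The risk then depends on more than the single matrix $C$, and we do not know the general analogue of (3). Second, our hardness results concern inverse-polynomial accuracy, and the complexity of coarser approximation is open. Third, our examples are worst cases. It would be useful to know whether delocalized eigenvectors restore the complete-data behavior.

## 7 Appendix

### 7.1 Proof of Lemma 1

We use two standard facts.

- A class of sets defined by one polynomial inequality of degree $a$, with $b$ real parameters, has VC dimension at most $2b\log_2(8ea)$ (Goldberg and Jerrum, 1995, Theorem 2.2).
- Suppose the subgraphs of a function class have VC dimension at most $\nu$, where $\nu\ge1$, and the class has envelope $f$. For $N$ i.i.d. observations, the expected uniform deviation of sample means from expectations is $O(\|f\|_2\sqrt{\nu/N})$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

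Let $L_1(V)=\log\det(I_d+V^\top V)$. Adding the observed rows in order gives

$$\log\det(I_d+V^\top I_SV)=\sum_{i\in S}\log\Big\{1+v_i^\top\Big(I_d+\sum_{j\in S,\,j<i}v_jv_j^\top\Big)^{-1}v_i\Big\}.$$

Each summand can only decrease if the inner sum is extended to all $j<i$. Taking expectations yields $L\ge pL_1$.

As in (2), write $\widehat R=\widehat\kappa\log\sigma^2+\widehat L+\widehat G/\sigma^2$, and set

$$e_1=\frac{|\widehat\kappa-pD|}{D},\qquad e_2=\sup_{V\ne0}\frac{|\widehat L-L|}{L_1},\qquad e_3=\sup_V\frac{|\widehat G-G|}{\tau}.$$

We claim that

$$\mathbb Ee_j=O\Big(\frac1{1-\gamma}\sqrt{\frac{dD\log(2d)}{\min(n,m)}}\Big),\qquad j=1,2,3. \tag{4}$$

For $e_1$, this is a variance bound. For $e_2$, write

$$\log\det(I_d+V^\top I_SV)=\int_0^{L_1(V)}\mathbf 1\{\det(I_d+V^\top I_SV)>e^u\}\,du.$$

The indicated sets are defined by a polynomial of degree $O(d)$ in the mask indicators and the $dD+1$ parameters $(V,e^u)$, so both facts apply.

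For $e_3$, the functions $x^\top(I_S-H_S)x$ have envelope $\|x\|^2$, and $\mathbb E\|x\|^4\le3\tau^2$ in either group. After multiplication by the positive determinant above, their subgraphs are also defined by a polynomial of degree $O(d)$. This proves (4).

By Markov's inequality, the event that $e_1,e_2\le p/2$ and $e_3\le|\Gamma|/(2\tau)$ has the stated probability. Work on this event.

If $\Gamma<0$, then $\widehat G(V)<0$ for some $V$, so $\widehat R\to-\infty$ as $\sigma^2\to0$.

If $\Gamma>0$, then $pD/2\le\widehat\kappa\le3pD/2$ and

$$\widehat R\ge\widehat\kappa\log\sigma^2+\frac{\Gamma}{2\sigma^2}+\frac p2L_1(V).$$

The right side tends to infinity, uniformly in $\widehat\kappa$, as $(V,\log\sigma^2)$ leaves compact sets. The value of $\widehat R$ at $V=0$, $\sigma^2=1$ is at most $G(0)+\Gamma/2$. Hence minimizers exist and lie in a fixed compact set. The same holds for $R$. By (4), $\widehat R\to R$ uniformly on that set in probability, which gives the last assertion. ∎

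### 7.2 Proof of Lemma 2

The $m_j$ lie in $[0,1]$. Given $S$, let $Z_1,\dots,Z_D$ be independent Bernoulli variables with means $m_1,\dots,m_D$, and let $Z=\sum_jZ_j$. Expanding in principal minors,

$$\mathbb E(1+z)^Z=\mathbb E\det(I+zI_SPI_S)=\sum_{J\subseteq[D]}z^{|J|}\,P(J\subseteq S)\det P_{JJ}.$$

The principal minors of order $j$ of a rank-$k$ projection sum to $\binom kj$. By exchangeability, the last expression therefore equals

$$\sum_{j=0}^k\binom kjz^j\,P([j]\subseteq S)=\mathbb E(1+z)^{|S\cap[k]|}.$$

So $Z$ has the same law as $|S\cap[k]|$. Now take expectations in $Z_1+\dots+Z_d\le\min(Z,d)$. ∎

### 7.3 Proof of Theorem 1

Let $P_k$ project onto the first $k$ eigenvectors of $C$. With $\lambda_{D+1}^+=0$,

$$C\preceq\sum_{k=1}^D(\lambda_k^+-\lambda_{k+1}^+)P_k,$$

and all coefficients are nonnegative.

We have $H_S=I_SH_SI_S$, $0\preceq H_S\preceq I$ and $\operatorname{tr}H_S\le d$. Hence $\operatorname{tr}(H_SP_k)$ is at most the sum of the $d$ largest eigenvalues of $I_SP_kI_S$. Lemma 2 gives

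$$\mathbb E\operatorname{tr}(H_SP_k)\le\mathbb E\min\{|S\cap[k]|,d\}=p\sum_{i\le k}(1-w_i). \tag{5}$$

The equality holds because $p(1-w_i)$ is the probability that $i$ is among the $d$ smallest elements of $S$. Summing by parts,

$$\mathbb E\operatorname{tr}(H_SC)\le p\sum_i(1-w_i)\lambda_i^+.$$

Subtracting this from $\mathbb E\operatorname{tr}(I_SC)=p\sum_i\lambda_i$ proves the bound.

Now let $C$ be diagonal. By exchangeability we may take $C=\operatorname{diag}(\lambda_1,\dots,\lambda_D)$. Let $k$ be the number of positive eigenvalues, and put

$$v_i=t^{\,k+1-i}(1,i,\dots,i^{d-1})^\top\quad(i\le k),\qquad v_i=0\quad(i>k).$$

For $t>0$, any $d$ or fewer of the first $k$ rows are linearly independent.

Suppose that $i$ is among the $d$ smallest elements of $S\cap[k]$. Choose $u$, independent of $t$, orthogonal to all $v_j$ with $j\in S$ and $j<i$, but not to $v_i$. By the Cauchy–Schwarz inequality,

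$$1\ge(H_S)_{ii}\ge\frac{(u^\top v_i)^2}{\|u\|^2+\sum_{j\in S}(u^\top v_j)^2}\longrightarrow1\qquad(t\to\infty).$$

All other diagonal entries of $H_S$ tend to zero. If $|S\cap[k]|\ge d$, this follows from $\operatorname{tr}H_S\le d$, and otherwise they are identically zero. Thus $\mathbb E\operatorname{tr}(H_SC)\to p\sum_{i\le k}(1-w_i)\lambda_i$, and the bound is attained in the limit. ∎

### 7.4 Proof of Theorem 2

Let $\nu_i=\mu_i-\gamma\tilde\rho_i$, which is nonincreasing in $i$. Fix $V$, and let $\Psi=\mathbb E(I_S-H_S)$ have eigenvalues $a_1\le\dots\le a_D$. The trace inequalities for symmetric matrices give

$$\operatorname{tr}(\Psi C_X)\ge\sum_ia_i\mu_i,\qquad\operatorname{tr}(\Psi C_Y)\le\sum_ia_i\tilde\rho_i.$$

Let $C'$ have the same eigenvectors as $\Psi$, with eigenvalue $\nu_i$ in place of $a_i$. Applying Theorem 1 to $C'$,

$$(1-\gamma)G(V)\ge\operatorname{tr}(\Psi C')\ge p\sum_i(w_i\nu_i^+-\nu_i^-).$$

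For the diagonal pair in the statement, Theorem 1 shows that $(1-\gamma)\Gamma$ equals the right side. That pair therefore has the smallest margin.

Finally, since $\nu$ is nonincreasing and $w_i\le1$,

$$\sum_i(w_i\nu_i^+-\nu_i^-)=\min_{0\le k\le D}\Big\{\sum_{i\le k}w_i\nu_i+\sum_{i>k}\nu_i\Big\}. \tag{6}$$

The denominators in (3) are positive because $w_D>0$. So (6) has the sign of $\gamma^*-\gamma$. ∎

### 7.5 Proof of Corollary 1

Each $w_i$ is nondecreasing in $p$. Hence so is the left side of (6), for every fixed $\gamma\ge0$, and therefore so is $\gamma^*$.

Every ratio in (3) is at least $\mu_D/\rho_1$. As $p\to0$, all $w_i\to0$, so the ratio with $k=D-1$ tends to that value.

Let $r_k=\sum_{i>k}\mu_i/\sum_{i>k}\tilde\rho_i$. This is nonincreasing in $k$, because $\mu_i/\tilde\rho_i$ is nonincreasing in $i$. At $p=1$ we have $w_i=\mathbf 1\{i>d\}$, so $\gamma^*(1)=r_d$. In general,

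$$p^d\,\mathbf 1\{i>d\}\le w_i\le\mathbf 1\{i>d\}.$$

The $k$th ratio in (3) is therefore at least $p^dr_{\min(k,d)}\ge p^dr_d$.

In the example, the right side of (1) equals $\gamma^*(1)$ and lies in $(1,1+\varepsilon)$. Taking $k=d+1$ in (3) gives

$$\gamma^*(p)\le\frac{p^d(D-d)+\varepsilon(D-d-1)}{p^d+D-d-1}\le p^d\frac{D-d}{D-d-1}+\varepsilon.$$

Apply Theorem 2. Letting $D\to\infty$ and $\varepsilon\to0$ shows that the factor $p^d$ is sharp. ∎

### 7.6 Proof of Theorem 3

Put $M=2\theta/(1-p)$ and

$$J=\frac12\begin{pmatrix}\theta-M&\theta+M\\\theta+M&\theta-M\end{pmatrix},\qquad C=\underbrace{J\oplus\dots\oplus J}_{d\text{ copies}}\oplus I_{D-2d}.$$

The eigenvalues of $J$ are $\theta$ and $-M$, which gives property 1. Write $C=C^+-C^-$ in terms of its positive and negative parts. The positive definite matrices

$$C_X=(1-\gamma)C^++\gamma I,\qquad C_Y=I+\tfrac{1-\gamma}{\gamma}C^-$$

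produce this $C$.

By (5), $\sum_{i\le k}(1-w_i)\le d/p$ for every $k$. Theorem 1 then gives

$$\Gamma/p\ge D-d-d/p-dM>0.$$

The same bound with observation rate $1$ and the same $M$ is also positive. This proves property 2. The complete-data assertion in property 3 is LJE's Theorem 3.

Now fix $V$, and let $V'$ be obtained by setting its first $2d$ rows to zero. Consider one block $\{i,j\}$ and condition on the mask outside it. Define

$$\Omega=I_d+\sum_{l\in S\setminus\{i,j\}}v_lv_l^\top,\qquad h_i=v_i^\top(\Omega+v_iv_i^\top)^{-1}v_i,$$

and define $h_j$ likewise.

If both coordinates are observed, then $(H_S)_{ii}\le h_i$ and $(H_S)_{jj}\le h_j$. The block then contributes at most $\theta(h_i+h_j)$ to $\operatorname{tr}(H_SC)$. If only $i$ is observed, it contributes exactly $h_i(\theta-M)/2$, and similarly for $j$. Its conditional expected contribution is thus at most

$$(h_i+h_j)\Big\{p^2\theta+p(1-p)\frac{\theta-M}2\Big\}=-\frac{p(1-p)\theta}{2}(h_i+h_j).$$

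This is negative unless $v_i=v_j=0$.

The last $D-2d$ coordinates contribute $\sum_{l\in S,\,l>2d}v_l^\top(I_d+V^\top I_SV)^{-1}v_l$. This can only increase when $V$ is replaced by $V'$. Hence $G(V')<G(V)$ whenever $V'\neq V$. Also $L(V')\le L(V)$. Every minimizer therefore vanishes on the first $2d$ coordinates, which support $\mathcal U$.

It remains to exclude $V=0$. There the optimal variance is $\sigma^2=\operatorname{tr}C/D<1$. Making the last row $v_D$ small and nonzero changes $R$ by

$$p(1-\sigma^{-2})\|v_D\|^2+O(\|v_D\|^4)<0.$$

So $V=0$ is not optimal. ∎

### 7.7 Two lemmas for Theorem 4

In *positive one-in-three SAT*, each clause is a set of three variables, and we ask for an assignment making exactly one variable true in each clause. This problem is NP-complete (Garey and Johnson, 1979, problem LO4). A *sign vector* is a vector with entries $\pm1$.

**Lemma 3.** *From an instance of this problem, one can construct in polynomial time a rational symmetric $r\times r$ matrix $B$, with $r$ larger than any prescribed constant, such that:*

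- *$B$ has zero diagonal and $0\preceq I-B\preceq4I$;*
- *if the instance is satisfiable, then $Bs=s$ for some sign vector $s$;*
- *otherwise, $s^\top(I-B)s\ge1/r$ for every sign vector $s$.*

*Proof.* Let there be $\Delta\ge1$ clauses, and let variable $i$ occur in $\Delta_i$ of them. Introduce coordinates $z_i,z_i'$ for each variable, and two more coordinates $z_0,z_0'$. Add unused variables so that the total number $r$ of coordinates is large and at least $\Delta$. Define

$$Q=\sum_{\text{clauses }c}\Big\{\Big(z_0+\sum_{i\in c}z_i\Big)^2+\Big(z_0'+\sum_{i\in c}z_i'\Big)^2\Big\}+\sum_{i\ge1}(\Delta-\Delta_i)(z_i+z_i')^2,$$

and let $I-B$ be the matrix of $Q/\Delta$.

Every squared coordinate has coefficient $\Delta$ in $Q$, so $B$ has zero diagonal. Each linear form involves at most four coordinates, so the Cauchy–Schwarz inequality gives $I-B\preceq4I$.

On a sign vector with $z_0=1$, the first form of a clause vanishes exactly when one of its three variables equals $+1$. A satisfying assignment, together with $z'=-z$, thus gives $Q=0$. In the unsatisfiable case, $Q$ is a positive integer on every sign vector, since a global sign change allows us to assume $z_0=1$. ∎

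For Bernoulli masks on $[r]$, put $q=1-p$ and

$$F(v)=\mathbb E\frac{v^\top I_SBI_Sv}{1+v^\top I_Sv},\qquad\Phi=\frac{pr-1+q^r}{r-1},\qquad\delta=10^{-8}p^3q\,r^{-7}.$$

**Lemma 4.** *In the satisfiable case, $\sup_vF(v)=\Phi$, and $F(ts)\to\Phi$ as $t\to\infty$. In the unsatisfiable case, $\sup_vF(v)\le\Phi-\delta$.*

*Proof.* **Step 1: an integral representation.** For $t\ge0$, define

$$h_i(t)=-\log(q+pe^{-tv_i^2}),\qquad\pi_i=1-qe^{h_i},\qquad z_i=v_i\pi_i,\qquad\Lambda(t)=t+\sum_ih_i(t).$$

Then $h_i'=v_i^2\pi_i$, and $\Lambda$ is an increasing bijection of $[0,\infty)$. For $i\ne j$, independence gives

$$\mathbb E\big[\mathbf 1\{i,j\in S\}\,e^{-t(1+v^\top I_Sv)}\big]=e^{-\Lambda}\pi_i\pi_j.$$

Write $\|z\|_*^2=z^\top(I-B)z$, which defines a seminorm. Since $B$ has zero diagonal, integrating over $t$ yields

$$F(v)=\int_0^\infty e^{-\Lambda}z^\top Bz\,dt=\int_0^\infty e^{-\Lambda}\big(\|z\|^2-\|z\|_*^2\big)\,dt.$$

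Let $g(y)=y-q(e^y-1)$ on $[0,\log(1/q)]$, extended as a constant to the right. This function is bounded, concave and nondecreasing, with $g(0)=0$. Moreover,

$$\|z\|^2=\sum_i\pi_ih_i'=\frac d{dt}\sum_ig(h_i).$$

Integration by parts gives

$$\int_0^\infty e^{-\Lambda}\|z\|^2\,dt=\int_0^\infty\sum_ig(h_i)\,e^{-\Lambda}\,d\Lambda$$

and

$$\int_0^\infty r\,g(\Lambda/r)\,e^{-\Lambda}\,d\Lambda=\int_0^{r\log(1/q)}(1-qe^{\Lambda/r})\,e^{-\Lambda}\,d\Lambda=\Phi .$$

Consequently $\Phi-F(v)=E_1+E_2$, where

$$E_1=\int_0^\infty\Big\{r\,g(\Lambda/r)-\sum_ig(h_i)\Big\}e^{-\Lambda}\,d\Lambda,\qquad E_2=\int_0^\infty e^{-\Lambda}\|z\|_*^2\,dt.$$

Both integrands are nonnegative, the first by Jensen's inequality and $\sum_ih_i\le\Lambda$. Hence $F\le\Phi$.

**Step 2: the satisfiable case.** Conditioning on $|S|$ and using $s^\top Bs=r$,

$$\lim_{t\to\infty}F(ts)=s^\top Bs\;\frac{\mathbb E(|S|-1)^+}{r(r-1)}=\Phi.$$

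**Step 3: the unsatisfiable case.** Put $\eta=1/(8r)$ and $\Lambda_0=p\eta/2$. While $\Lambda\le\Lambda_0$, we have $h_i\le\Lambda_0<\log(1/q)$. Since $\pi_i=p-q(e^{h_i}-1)$, it follows that

$$(1-\eta)p\le\pi_i\le p,\qquad(1-\eta)ptv_i^2\le h_i\le ptv_i^2. \tag{7}$$

Suppose first that $\max_i|h_i-\Lambda/r|>\eta\Lambda/r$ for every $\Lambda\in[\Lambda_0/2,\Lambda_0]$. On $[0,\Lambda_0]$ we have $g'\ge0$ and $g''\le-q$. Expanding about $\Lambda/r$ gives

$$r\,g(\Lambda/r)-\sum_ig(h_i)\ge\frac q2\sum_i(h_i-\Lambda/r)^2.$$

Therefore

$$E_1\ge\frac{\Lambda_0}{2e}\cdot\frac q2\Big(\frac{\eta\Lambda_0}{2r}\Big)^2=\frac{p^3q\,\eta^5}{128e\,r^2}\ge\delta.$$

Otherwise, there is a time $t_1$ such that $\Lambda_1=\Lambda(t_1)\in[\Lambda_0/2,\Lambda_0]$ and $|h_i(t_1)-\Lambda_1/r|\le\eta\Lambda_1/r$ for all $i$. Put $b=\Lambda_1/(rpt_1)$. By (7),

$$(1-\eta)b\le v_i^2\le\frac{1+\eta}{1-\eta}\,b.$$

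Using (7) again, $|z_i(t)|/(p\sqrt b)\in[1-2\eta,1+2\eta]$ for all $t\le t_1$. Let $s=\operatorname{sign}(v)$. Lemma 3 gives $\|s\|_*\ge r^{-1/2}$ and $\|\cdot\|_*\le2\|\cdot\|$. For $t\le t_1$, the triangle inequality then yields

$$\|z(t)\|_*\ge p\sqrt b\,\big(r^{-1/2}-4\eta\sqrt r\big)=\frac{p\sqrt b}{2\sqrt r}.$$

Hence

$$E_2\ge\frac{t_1p^2b}{4er}=\frac{p\Lambda_1}{4er^2}\ge\frac{p^2}{128e\,r^3}\ge\delta.$$

In either case $F(v)\le\Phi-\delta$. ∎

### 7.8 Proof of Theorem 4

Take $B$ from Lemma 3, and set $D=r+1$. Define

$$\beta=pr-q(1-q^r),\qquad c=\frac{q(\Phi-\delta/2)}{\beta},\qquad C_0=(2)\oplus(cI_r+B).$$

As $r\to\infty$, we have $\Phi\to p$ and $\beta\sim pr$. We may therefore assume $0<c\le1/2$. Then $-3I\preceq C_0\preceq2I$, and the second eigenvalue of $C_0$ is at most $3/2$.

Write the loading vector as $(v_0,v)$. For the mask $S$ on the last $r$ coordinates, put

$$\omega=v^\top I_Sv,\qquad\zeta=v^\top I_S(cI+B)I_Sv\le2\omega.$$

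Conditioning on whether the first coordinate is observed, the function $G$ for $C_0$ is

$$p(2+cr)-p\,\mathbb E\frac{2v_0^2+\zeta}{1+v_0^2+\omega}-q\,\mathbb E\frac{\zeta}{1+\omega}.$$

The first ratio is at most $2$, and it tends to $2$ as $v_0\to\infty$ with $v$ fixed. So

$$\Gamma(C_0)=pcr-q\sup_v\Big\{c\,\mathbb E\frac\omega{1+\omega}+F(v)\Big\}.$$

Now $\mathbb E[\omega/(1+\omega)]\le1-q^r$, with equality in the limit along $v=ts$. By Lemma 4,

$$\Gamma(C_0)=c\beta-q\Phi=-q\delta/2\quad\text{if the instance is satisfiable,}$$

and $\Gamma(C_0)\ge q\delta/2$ otherwise.

Set $C_Y=I$ and $C_X=\gamma(I+C_0/6)$. These matrices are rational and computable in polynomial time, and $C=\gamma C_0/\{6(1-\gamma)\}$. The spectrum of $C_X$ lies in $[\gamma/2,4\gamma/3]$, and $\lambda_1\ge\frac43\lambda_2$. The right side of (1) equals $\gamma(1+c/6)$, so (1) holds. Finally, $|\Gamma(C)|$ is at least a positive constant, depending only on $p$ and $\gamma$, times $D^{-7}$. This proves part 1 once $r$ is large enough.

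For part 2, draw the masks and the rounded Gaussian observations. This can be done in polynomial time, up to negligible error in total variation. Rounding does not affect $\widehat\kappa$ or $\widehat L$. Because $0\preceq I_S-H_S\preceq I$, it changes $\widehat G$ uniformly in $V$ by an amount whose expectation is exponentially small in $D$. The proof of Lemma 1 therefore applies to the rounded data.

Here $\tau/|\Gamma|=O(D^8)$ and $n=m=D^{18}$. With probability $1-O(D^{-1/2})$, then, $\widehat R$ is unbounded below exactly when the instance is satisfiable. The assumed algorithm decides satisfiability with probability at least $2/3$. ∎

### 7.9 Proof of Corollary 2

Take $D=r$, $d=1$, $\gamma=0$ and $C_X=C_Y=\Sigma=I+B/4$. The spectrum of $\Sigma$ lies in $[1/4,5/4]$. For any vector $x$,

$$x^\top(I_S-H_S)x=\min_{u\in\mathbb R}\big\{\|I_S(x-uv)\|^2+u^2\big\}.$$

When $v$ is replaced by $tv$ and $t\to\infty$, this decreases to $\min_u\|I_S(x-uv)\|^2$. Hence $\inf_v\widehat G(v)$ is the optimal rank-one squared error divided by the number of rows.

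The population version is

$$G(v)=pr-\mathbb E\frac{\omega}{1+\omega}-\frac{F(v)}4.$$

By Lemma 4, its infimum equals $pr-1+q^r-\Phi/4$ in the satisfiable case, and is larger by at least $\delta/4$ otherwise. In both cases it is at most $r$.

By (4), $\sup_v|\widehat G-G|=O_P(r^{-15/2})$, and rounding is negligible as before. An approximation within a factor $1+r^{-9}$ adds an error of order $r^{-8}$. Both errors are $o(\delta)$, so the approximation distinguishes the two cases with probability at least $2/3$ for large $r$. ∎
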